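# On Sampling Nodes in a Network with a Branching Walk

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crawler that can only ask for the neighbors of nodes it has seen is often required to return a uniformly random node. The best known bound for doing so with error $\epsilon$ is $O(\rho\cdot t_{\rm mix}(\epsilon))$ expected queries, where $\rho$ is the ratio of the average degree to the minimum degree. In this paper we improve the bound to $O(t_{\rm mix}(\epsilon)+\rho\cdot t_{\rm rel})$, where $t_{\rm rel}$ is the relaxation time. We also generate an exactly uniform node with $O(t_{\rm rel}(\rho+\log n))$ expected queries. The main tool is a branching random walk that converts a degree-biased sample into an exactly uniform one with constant probability. We complement the algorithm with lower bounds, which show that the worst-case query complexity on large graphs is $\Theta(t_{\rm mix}\cdot(\rho+\log\min\{n,1/\epsilon\}))$.

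**Keywords.** random walks, branching processes, relaxation time, uniform sampling, query complexity.

## 1. INTRODUCTION

Many statistics of a large network are estimated from uniformly random nodes. A list of the nodes is rarely available, so these samples have to be produced by crawling: one starts from a seed and repeatedly downloads the neighborhood of a known node. The cost is the number of downloads, or queries. A random walk is the natural way to crawl, but it favors nodes of high degree, and this bias has to be removed.

**Sampling in networks.** Chierichetti, Dasgupta, Kumar, Lattanzi, and Sarlós [6] began the study of the query complexity of this problem. Write $\rho=d_{\rm avg}/d_{\min}$. They showed that, for small $\epsilon$, rejection sampling comes within total variation distance $\epsilon$ of uniform after
$$O(\rho\cdot t_{\rm mix}(\epsilon))$$
expected queries [6, Theorem 1]. They proved a similar bound, with an additional logarithmic factor, for the maximum-degree walk [6, Theorem 4], and they conjectured that a product of the average degree and the mixing time is necessary.

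Chierichetti and Haddadan [7] then proved a lower bound of $\Omega(d_{\rm avg}t_{\rm mix})$, where $t_{\rm mix}$ is the mixing time to a constant distance. The upper bound they record is $O(d_{\rm avg}t_{\rm mix}\log(1/\epsilon))$. This left open whether the degree factor must multiply the cost of accuracy, and whether it must multiply the mixing time on graphs whose relaxation time is smaller.

**Our contributions.** We answer both questions in the negative. In the model of [6], we generate an $\epsilon$-approximately uniform node with
$$O(t_{\rm mix}(\epsilon)+\rho\cdot t_{\rm rel})$$
expected queries, and an exactly uniform node with $O(t_{\rm rel}(\rho+\log n))$ expected queries (Theorem 5). On every graph, the first bound improves on the product by a factor of order $\min\{\rho,\,t_{\rm mix}(\epsilon)/t_{\rm rel}\}$, which is $\Omega(\min\{\rho,\log(1/\epsilon)\})$. For example, if $t_{\rm rel}=O(1)$ and $\rho=\Theta(\log n)$, then an exact sample costs $O(\log n)$ queries, whereas the earlier bound is $O(\log^2n)$ for error $1/n^2$.

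Rejection sampling mixes the walk about $\rho$ times. Our algorithm mixes it a constant number of times in expectation. It then removes the degree bias with a walk that occasionally splits or dies, and this second stage introduces no error. Like the model of [6], the algorithm assumes a rough estimate of $d_{\rm avg}$. We also give a version that has no such estimate and makes $O(t_{\rm mix}(\rho+\log(1/\epsilon)))$ expected queries (Theorem 6).

We then show that both terms are necessary for every algorithm. On sufficiently large graphs, this determines the worst-case query complexity to be
$$\Theta\big(t_{\rm mix}\cdot(\rho+\log\min\{n,1/\epsilon\})\big)$$
for all $0\le\epsilon\le1/4$ (Theorem 11).

Finally, we extend the upper bounds to other target distributions. We also show that the term $\rho\,t_{\rm rel}$ can be replaced by a hitting-time parameter, which is never larger and can be as small as $O(\rho+t_{\rm rel})$.

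## 2. PRELIMINARIES

Let $G=(V,E)$ be a simple connected undirected graph with $n\ge2$ nodes and $m$ edges. Write $d(u)$ for the degree of $u$, $d_{\min}$ for the minimum degree, $d_{\rm avg}=2m/n$, and $\rho=d_{\rm avg}/d_{\min}$.

**Notation.** As in [6], $\Pi^\alpha$ is the distribution proportional to $d(u)^\alpha$, so $\Pi^0$ is uniform. For a distribution $\mu$ and a function $f$ on $V$, let $\mu(f)=\sum_u\mu(u)f(u)$. Products of functions are pointwise.

**Random walk basics.** Let $P$ be the lazy walk, which stays put with probability $1/2$ and otherwise moves to a uniform neighbor. Its stationary distribution is $\pi(u)=d(u)/2m\ge1/n^2$. With respect to $\langle f,g\rangle=\pi(fg)$, the matrix $P$ is self-adjoint, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge0$. Let $t_{\rm rel}=1/(1-\lambda_2)$ and
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{u,v}\pi(u)P(u,v)(f(u)-f(v))^2 .$$
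The variational characterization of $\lambda_2$ gives
$$\pi\big((f-\pi(f))^2\big)\le t_{\rm rel}\,\mathcal E(f).\tag{1}$$

Let $\Delta(t)=\max_u\|P^t(u,\cdot)-\pi\|_{\rm TV}$ and $\bar\Delta(t)=\max_{u,v}\|P^t(u,\cdot)-P^t(v,\cdot)\|_{\rm TV}$. Let $t_{\rm mix}(\epsilon)=\min\{t:\Delta(t)\le\epsilon\}$ and $t_{\rm mix}=t_{\rm mix}(1/4)$. (In [6] the last symbol denotes $t_{\rm mix}(1/n^2)$.) We use the following standard facts [10, Chapters 4 and 12]:
$$\Delta(t)\le\bar\Delta(t)\le2\Delta(t),\qquad\bar\Delta(t+t')\le\bar\Delta(t)\,\bar\Delta(t'),\tag{2}$$
$$(t_{\rm rel}-1)\ln\frac1{2\epsilon}\le t_{\rm mix}(\epsilon)\le\Big\lceil t_{\rm rel}\ln\frac{n^2}{\epsilon}\Big\rceil.\tag{3}$$
By (3), $t_{\rm rel}\le3t_{\rm mix}$. By (2), for $\epsilon\le1/4$ we have $t_{\rm mix}(\epsilon)=O(t_{\rm mix}\log(1/\epsilon))$. Also by (2), dividing $\epsilon$ by a constant or raising it to a constant power increases $t_{\rm mix}(\epsilon)$ by at most a constant factor.

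Section 3 uses only that $P$ is irreducible, is reversible with respect to $\pi$, and has nonnegative eigenvalues. It therefore also applies to the aperiodic non-lazy walk of [6], with $P$ taken to be two steps of that walk.

**Access model and parameters.** An algorithm is given the name of a seed node $s$. A query to a node returns the names of its neighbors. Names carry no information, and only nodes whose names have been seen can be queried or output. An *$\epsilon$-approximate sample* from $\nu$ is a node whose law is within total variation distance $\epsilon$ of $\nu$. Each step of a walk needs $O(1)$ queries.

Following [6], we assume that the algorithm knows the parameters in its bound, as well as $n$ and $d_{\rm avg}$, up to constant factors. Section 3.3 weakens this assumption.

## 3. UNIFORM SAMPLING

In this section we first analyze a single branching trial and then build two samplers from it. We work with a general target distribution, since this costs nothing extra.

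### 3.1 A branching trial

The trial has two parameters: a splitting probability $a(v)$ for each node $v$, and a dying probability $b$ that is common to all nodes.

**Algorithm 1** Branching trial.

```
Input: a starting node x, parameters a(.) and b
  place one token at x; let L be an empty list
  while some token is unprocessed do
    take such a token; let v be its node
    give it 0 children with probability b,
            2 children with probability a(v),
            1 child otherwise
    if it has 2 children, append v to L
    place each child independently according to P(v,.)
  with probability |L|/(|L|+2), output a uniform entry of L
  otherwise fail
```

The last two lines are motivated as follows. Attach an extra leaf above the first token. The family tree then has $|L|$ branch points and $|L|+2$ leaves, and by reversibility any of the leaves could have served as the start. A tree is therefore generated in proportion to its number of leaves. Outputting each branch point with probability $1/(|L|+2)$ cancels this bias. Since leaves always outnumber branch points, the correction is a valid probability for every tree.

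Call $(a,b)$ *admissible* if $a\ge0$, $0<b\le1/3$, and
$$\pi(ag^2)\le\tfrac12\mathcal E(g)+\tfrac b2\,\pi(g^2)\qquad\text{for all }g:V\to\mathbb R.\tag{4}$$
Taking $g$ to be the indicator of $v$ gives $a(v)\le(1+b)/2$. Hence $a(v)+b\le1$, and the trial is well defined. Let $Z$ be the total number of tokens. We first show that the trial is short.

**LEMMA 1.** *If $(a,b)$ is admissible and $x\sim\pi$, then $\mathbb E[Z]\le2/b$. In particular, $Z$ has finite expectation from every starting node.*

PROOF. Let $W$ be the diagonal matrix whose entry $1-b+a(v)$ is the mean number of children of a token at $v$. Let $K=P^{1/2}WP^{1/2}$, which is self-adjoint and positive semidefinite. Since $P^{1/2}\mathbf 1=\mathbf 1$, the expected size of generation $j$ is
$$\langle\mathbf 1,(WP)^j\mathbf 1\rangle=\langle\mathbf 1,K^j\mathbf 1\rangle\le\|K\|^j .$$
Take $f$ with $\pi(f^2)=1$, and let $g=P^{1/2}f$. Then $\pi(g^2)=\langle f,Pf\rangle\le1$, and
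$$\mathcal E(g)=\langle f,P(I-P)f\rangle\le\langle f,(I-P)f\rangle=1-\pi(g^2).$$
Using (4),
$$\langle f,Kf\rangle=(1-b)\pi(g^2)+\pi(ag^2)\le\big(1-\tfrac b2\big)\pi(g^2)+\tfrac12\big(1-\pi(g^2)\big)\le1-\tfrac b2 .$$
Thus $\|K\|\le1-b/2$, and summing over $j\ge0$ gives the bound. The last claim holds because $\pi$ is positive everywhere. □

Next we compute the output distribution.

**LEMMA 2.** *If $(a,b)$ is admissible and $x\sim\pi$, then the trial outputs each node $y$ with probability exactly $\pi(y)a(y)/(3b)$.*

PROOF. By Lemma 1 the trial ends almost surely from every start. Let $B$ be the final length of $L$, and let $B_y$ be the number of its entries equal to $y$. Exactly $B+1$ tokens are childless. For $z\in[0,1)$ define
$$\varphi_z(v)=\mathbb E_v[z^{B+1}],\qquad\psi_z(v)=\mathbb E_v[B_y\,z^{B+1}],\qquad u_z=P\varphi_z,$$
where $\mathbb E_v$ refers to a trial started at $v$. These are convergent power series in $z$. Moreover, $u_0=0$ and $u_z\to1$ as $z\to1$. The probability of outputting $y$ is
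$$\mathbb E\Big[\frac{B_y}{B+2}\Big]=\int_0^1\pi(\psi_z)\,dz.\tag{5}$$

We drop the subscript $z$, write a dot for $d/dz$, and let $\mathbf 1_y$ be the indicator of $y$. Put $c=1-a-b$ and $D=c+2au$. The subtrees of different children are independent, and their numbers of childless tokens add. Conditioning on the number of children of the first token therefore gives
$$\varphi=bz+cu+au^2,\qquad\psi=a\mathbf 1_yu^2+D\cdot P\psi .$$
Differentiating the first equation gives $\dot\varphi=b+D\dot u$. Hence
$$\langle\dot u,\psi\rangle=\pi(y)a(y)\,u(y)^2\,\dot u(y)+\pi(D\,\dot u\cdot P\psi),$$
$$\langle\dot\varphi,P\psi\rangle=b\,\pi(\psi)+\pi(D\,\dot u\cdot P\psi).$$
The two left-hand sides are equal, since $\dot u=P\dot\varphi$ and $P$ is self-adjoint. It follows that
$$b\,\pi(\psi_z)=\pi(y)a(y)\,\frac{d}{dz}\frac{u_z(y)^3}{3}.$$
Substituting this into (5) completes the proof. □

### 3.2 Branching sampling

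Let $w\ge0$ be a weight function such that $w(v)$ can be computed from a query to $v$. The target is $\nu(v)=w(v)\pi(v)/\pi(w)$. By Lemma 2, we should take $a$ proportional to $w$. How large $a$ can be depends on the parameter
$$H(\nu)=\max_{\emptyset\ne S\subseteq V}\ \nu(S)\cdot\mathbb E_\pi[T_S],$$
where $T_S\ge0$ is the first time at which the walk is in $S$.

The next lemma combines two classical tools: the extremal characterization of hitting times [1, Chapter 3] and Maz'ya's truncation argument [11].

**LEMMA 3.** *For every distribution $\nu$ on $V$:*

*(i) $H(\nu)\le t_{\rm rel}\cdot\max_v\nu(v)/\pi(v)$;*

*(ii) $\nu(g^2)\le24\big(\pi(g^2)+H(\nu)\,\mathcal E(g)\big)$ for all $g:V\to\mathbb R$.*

PROOF. Fix $S\ne\emptyset$ and let $h(v)=\mathbb E_v[T_S]$. Then $h=0$ on $S$ and $(I-P)h=1$ outside $S$. So every $f$ that vanishes on $S$ satisfies $\langle f,(I-P)h\rangle=\pi(f)$. Taking $f=h$, and then applying Cauchy–Schwarz for a general such $f$, we get
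$$\mathcal E(h)=\pi(h),\qquad\pi(f)^2\le\pi(h)\,\mathcal E(f).\tag{6}$$

(i) Since $h=0$ on $S$,
$$\nu(S)\,\pi(h)^2\le\nu\big((h-\pi(h))^2\big).\tag{7}$$
By (1) and (6), the right-hand side is at most $\max_v(\nu(v)/\pi(v))\cdot t_{\rm rel}\,\pi(h)$. This proves (i).

(ii) Suppose that $f$ equals a constant $\kappa$ on $S$. Applying (6) to $\kappa-f$ gives
$$\kappa^2\le2\pi(f)^2+2(\kappa-\pi(f))^2\le2\pi(f^2)+2\pi(h)\mathcal E(f).$$
Therefore
$$\kappa^2\nu(S)\le2\pi(f^2)+2H(\nu)\mathcal E(f),\tag{8}$$
which also holds trivially when $S$ is empty.

Since $\mathcal E(|g|)\le\mathcal E(g)$, we may assume $g\ge0$. For $j\in\mathbb Z$, let
$$g_j=\min\{\max\{g-2^j,0\},2^j\},\qquad S_j=\{v:g(v)\ge2^{j+1}\}.$$
The functions $g_j$ are nonnegative and sum to $g$. For fixed $u,v$, the differences $g_j(u)-g_j(v)$ all have the same sign. Hence $\sum_j\pi(g_j^2)\le\pi(g^2)$ and $\sum_j\mathcal E(g_j)\le\mathcal E(g)$.

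If $2^{J+1}\le g(v)<2^{J+2}$, then $g(v)^2\le16\cdot4^J=12\sum_{j\le J}4^j$. Thus $\nu(g^2)\le12\sum_j4^j\nu(S_j)$. Since $g_j=2^j$ on $S_j$, we can apply (8) to each $g_j$, and summing over $j$ proves (ii). □

We can now describe branching sampling ($\mathsf{br}$). It assumes that $w$ is scaled so that $\gamma\le\pi(w)\le1$ for a known constant $\gamma>0$.

**Algorithm 2** Branching sampling ($\mathsf{br}$).

```
Input: seed s, weight w, error ε, a number Ĥ ≥ max{3, H(ν)}
  let b = 1/Ĥ, a = w/(48Ĥ), η = γε/576
  let ℓ be a constant-factor upper estimate of t_mix(η)
  while no node is output do
    walk ℓ steps from s, ending at x
    run Algorithm 1 from x, and declare failure
      as soon as it has created more than 2Ĥ/η tokens
```

**THEOREM 4.** *For $0<\epsilon\le1/4$, $\mathsf{br}$ generates an $\epsilon$-approximate sample from $\nu$ with $O(t_{\rm mix}(\epsilon)+\hat H)$ expected steps and queries. A variant generates an exact sample from $\nu$ with $O(t_{\rm mix}(1/n^2)+\hat H)$ expected queries.*

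PROOF. By Lemma 3(ii),
$$\pi(ag^2)=\frac{\pi(w)\,\nu(g^2)}{48\hat H}\le\frac{\pi(g^2)+H(\nu)\mathcal E(g)}{2\hat H},$$
so $(a,b)$ is admissible. Call a round *ideal* if it starts from $x\sim\pi$ and has no limit on the number of tokens. By Lemma 2, an ideal round succeeds with probability $\beta=\pi(w)/144\ge\gamma/144$, and its output on success has law $\nu$. By Lemma 1, it creates at most $2\hat H$ tokens in expectation.

Couple each real round with an ideal round, independently across rounds, so that their starting nodes differ with probability at most $\eta$. When the starting nodes agree, use the same randomness in both trials. By Markov's inequality, the ideal trial exceeds the token limit with probability at most $\eta$. So the two outcomes differ with probability at most $2\eta\le\beta\epsilon/2$.

The probability that the outcomes differ in some round up to and including the first ideal success is at most
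$$\sum_{i\ge1}(1-\beta)^{i-1}\cdot2\eta=2\eta/\beta\le\epsilon.$$
This bounds the error. A real round succeeds with probability at least $\beta/2$. Its expected cost is $O(\ell+2\hat H+\eta\cdot2\hat H/\eta)$, where the last term covers the event that the starting nodes differ. Since the rounds are independent, the expected total cost is $O(\ell+\hat H)=O(t_{\rm mix}(\epsilon)+\hat H)$.

For the exact variant we run ideal rounds. We obtain $x\sim\pi$ by the mixture method of Göbel, Liu, Manurangsi, and Pappik [8]. Let $N\ge n$ and $\ell\ge t_{\rm mix}(N^{-3})$ be constant-factor estimates, and let $\mu=P^\ell(s,\cdot)$. Then $\mu\le\pi+N^{-3}\le(1+1/N)\pi$ pointwise, so $\mu'=(N+1)\pi-N\mu$ is a distribution.

With probability $N/(N+1)$, draw $x$ from $\mu$ by walking. Otherwise, query the whole graph, compute $\mu'$, and draw $x$ from $\mu'$. Then $x\sim\pi$, and the expected number of queries for this draw is $O(\ell+n/(N+1))=O(t_{\rm mix}(1/n^2))$. The expected number of rounds is $1/\beta=O(1)$. □

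Our main result is the uniform case.

**THEOREM 5.** *For $0<\epsilon\le1/4$, an $\epsilon$-approximate sample from $\Pi^0$ can be generated with*
$$O\Big(t_{\rm mix}(\epsilon)+\frac{d_{\rm avg}}{d_{\min}}\,t_{\rm rel}\Big)$$
*expected steps and queries. An exact sample from $\Pi^0$ can be generated with*
$$O\Big(t_{\rm mix}(1/n^2)+\frac{d_{\rm avg}}{d_{\min}}\,t_{\rm rel}\Big)=O\Big(t_{\rm rel}\Big(\log n+\frac{d_{\rm avg}}{d_{\min}}\Big)\Big)$$
*expected queries.*

PROOF. Let $\hat d\in[\gamma d_{\rm avg},d_{\rm avg}]$ be an estimate of the average degree, and let $w(v)=\hat d/d(v)$. Then $\nu=\Pi^0$ and $\pi(w)=\hat d/d_{\rm avg}\in[\gamma,1]$. Since $\max_v\nu(v)/\pi(v)=\rho$, Lemma 3(i) allows us to take $\hat H=\Theta(\rho\,t_{\rm rel})$. Now apply Theorem 4 and (3). □

### 3.3 Sampling without the average degree

Rejection sampling needs only an upper bound on the mixing time and a lower bound $\delta$ on $d_{\min}$, and $\delta=1$ is always valid. We show that the same information suffices to make the cost of accuracy additive. The idea is that Algorithm 1 needs a coin of bias $b$ but never needs the value of $b$.

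**THEOREM 6.** *Given only $\epsilon\in(0,1/4]$, an integer $t\ge t_{\rm mix}$, and a weight $w:V\to(0,1]$, an $\epsilon$-approximate sample from $\nu=w\pi/\pi(w)$ can be generated with $O(t/\pi(w)+t\log(1/\epsilon))$ expected steps and queries. In particular, taking $w(v)=\delta/d(v)$, the cost for $\Pi^0$ is*
$$O\big(t\,(d_{\rm avg}/\delta+\log(1/\epsilon))\big).$$

PROOF. Let $a=w/(48t)$ and $\eta=\epsilon/192$. A round starts with two independent walks of $t\lceil\log_2(1/\eta)\rceil$ steps from $s$, ending at $x$ and $x'$. It then runs a trial from $x$, with no token limit, using the following rule.

A token at $v$ gets two children with probability $a(v)$, is *tested* with probability $1/(3t)$, and otherwise gets one child. A test runs a fresh walk of $2t$ steps from $x'$, ending at some node $y$. The tested token gets no child with probability $w(y)$ and one child otherwise. Given $x'$, this is Algorithm 1 with
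$$b=\frac{(P^{2t}w)(x')}{3t}\le\frac13 .$$
Rounds are repeated until one succeeds.

*Admissibility.* Reversibility and Cauchy–Schwarz give the standard bound
$$\frac{P^{2t}(u,v)}{\pi(v)}=\sum_y\frac{P^t(u,y)P^t(v,y)}{\pi(y)}\ge\Big(\sum_y\min\{P^t(u,y),P^t(v,y)\}\Big)^2\ge\frac14 .\tag{9}$$
So $b\ge\pi(w)/(12t)=4\pi(a)$ for every $x'$. By (1),
$$\pi(ag^2)\le2\pi\big(a(g-\pi(g))^2\big)+2\pi(a)\pi(g)^2\le\frac{t_{\rm rel}}{24t}\,\mathcal E(g)+\frac b2\,\pi(g^2).$$
Since $t_{\rm rel}\le3t$, the pair $(a,b)$ is admissible.

*Accuracy.* In an ideal round, $x$ and $x'$ are independent with law $\pi$. By Lemma 2, applied for each $x'$, the output of a successful ideal round has law $\nu$. By Jensen's inequality, the success probability is
$$\beta=\mathbb E\Big[\frac{\pi(w)}{48\,(P^{2t}w)(x')}\Big]\ge\frac1{48}.$$
A real round and an ideal round can be coupled to differ with probability at most $2\eta\le\beta\epsilon/2$. As in Theorem 4, the error is at most $\epsilon$ and the expected number of rounds is $O(1)$.

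*Cost.* Fix $x'$, and let $F(v)=\mathbb E_v[Z]$ and $F^*=\max_vF(v)$. By Lemma 1, $F^*$ is finite and $\pi(F)\le24t/\pi(w)$. With $W$ as in that lemma,
$$F=\sum_{j<2t}(WP)^j\mathbf 1+(WP)^{2t}F.$$
For $j\le2t$ we have $(WP)^j\le e^{1/24}P^j\le1.05\,P^j$ entrywise. Using (9),
$$F^*\le1.05\,\big(2t+\tfrac14\pi(F)+\tfrac34F^*\big).$$
Hence $F^*=O(t/\pi(w))$. Given the past, each token costs $O(1)$ expected steps, including its possible test. So a round costs $O(t\log(1/\epsilon)+t/\pi(w))$ in expectation. □

## 4. LOWER BOUNDS

In this section we show that both terms of our bound are needed. In each construction, the algorithm may know the graph up to isomorphism, and hence all of its parameters. We name the nodes by a uniformly random bijection and return neighborhoods sorted by name. A lower bound for a random naming implies the same bound for some fixed naming.

### 4.1 An $\Omega(\rho\cdot t_{\rm mix})$ lower bound

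As in [6, 7], we hide many low-degree nodes behind a few ordinary-looking ones. Part (i) of Theorem 8 is a version of the bound of [7]. We include a proof because we need it for a different range of parameters.

Fix integers $\tau\ge4$ and $r,k,M\ge1$, and let $N=\tau rkM$. The *core* is a clique on $N$ nodes. It contains disjoint sets $A_1,\dots,A_M$, each consisting of $k$ *gates*. For each $i$, add $N$ *outer* nodes, partition them into cliques of size $\tau k$, and join each of them to every node of $A_i$. The seed is a core node that is not a gate.

**LEMMA 7.** *This graph has $n=(M+1)N$, $\rho=\Theta(r)$, and $t_{\rm mix}=O(\tau)$.*

PROOF. Core nodes have degree $\Theta(N)$ and outer nodes have degree $\Theta(\tau k)$. Thus $m=\Theta(N^2)$, $d_{\rm avg}=\Theta(\tau rk)$, and $\rho=\Theta(r)$.

From an outer node, a step enters the core with probability at least $1/(4\tau)$. For any core nodes $u,v$ we have $P(u,v)\ge1/(4N)$, and at least $3N/4$ core nodes are not gates. From a core node that is not a gate, a step reaches a gate with probability at most $1/\tau$.

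So, from any start, the following happens with probability $\Omega(1)$: the walk is in the core by time $\tau$, is at a non-gate core node one step later, and avoids the gates from then until time $\tau+1$. Hence $P^{\tau+2}(u,v)=\Omega(1/N)$ for every node $u$ and every core node $v$. This gives $\bar\Delta(\tau+2)\le1-\Omega(1)$, and (2) completes the proof. □

**THEOREM 8.** *Suppose that an algorithm generates an $\epsilon$-approximate sample from $\Pi^0$ on this graph, with $\epsilon\le1/4$.*

*(i) If $M=1$, its expected number of queries is at least $\tau r/128$.*

*(ii) If $\epsilon>0$, $M=\lceil1/\epsilon\rceil$, and it never makes more than $Q$ queries, then $Q\ge\frac{\tau r}4\ln\frac1{2\epsilon}$.*

PROOF. Until a gate is queried, the algorithm sees only core nodes, and the gates form a uniform subset of the unqueried core nodes. So each of the first $N/2$ queries finds the first gate with conditional probability at most $2kM/N=2/(\tau r)$.

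(i) Half of the nodes are outer, so a gate must be queried with probability at least $1/4$. It is queried among the first $\lfloor\tau r/16\rfloor$ queries with probability at most $1/8$. Hence the algorithm makes more than $\tau r/16$ queries with probability at least $1/8$.

(ii) If $Q>N/2\ge\tau r/(2\epsilon)$, we are done. Otherwise the output is a core node with probability at least $(1-2/(\tau r))^Q\ge e^{-4Q/(\tau r)}$. The core has uniform measure at most $\epsilon$, so this probability is at most $2\epsilon$. □

Part (ii) shows that the product $\rho\,t_{\rm mix}\log(1/\epsilon)$ cannot be avoided under a fixed query budget. It is therefore essential that our bounds, like [6, Theorem 1], concern the expected number of queries.

### 4.2 An $\Omega(t_{\rm mix}\log(1/\epsilon))$ lower bound

We now bound the expected cost of accuracy. We use a regular graph that looks like a tree to the algorithm, so that it cannot tell whether it has left a small region around the seed.

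Let $\tau\ge40$ be a large enough integer, let $p\ge\tau^4$ be a prime, and let $k=\lfloor p/\tau\rfloor$. We start from Wenger's graph [13]. This is the incidence graph between the points of $\mathbb F_p^3$ and the lines with directions $(1,\theta,\theta^2)$, $\theta\in\mathbb F_p$. It is bipartite and $p$-regular, with $2p^3$ nodes. Two points lie on at most one common line, and any three distinct directions are linearly independent. Hence its girth is at least $8$.

Give the edge between a point $x$ and a line $\Lambda$ with parameter $\theta$ the color $x_1+\theta\bmod p$. Every node meets each color exactly once. Call an edge *special* if its color is in $\{0,\dots,k-1\}$.

The graph $G$ has a node $(v,i)$ for each node $v$ of Wenger's graph and each $i\in\mathbb Z_k$. We call $i$ the *sheet* of the node. A special edge $\{x,\Lambda\}$ of color $j$ yields the special edges $\{(x,i),(\Lambda,i+j)\}$ for all $i$. Any other edge yields the edges $\{(x,i),(\Lambda,i)\}$ for all $i$. The seed is arbitrary.

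**LEMMA 9.** *$G$ is $p$-regular, has $2p^3k$ nodes and girth at least $8$, and has $t_{\rm mix}=O(\tau)$.*

PROOF. The degree and the number of nodes are immediate. A cycle of $G$ projects to a closed non-backtracking walk in Wenger's graph, which gives the girth.

Let $\sigma$ be the first time at which the walk traverses a special edge. From any start, $\sigma$ is geometric with mean $2p/k$. Condition on $\sigma$ and on the trajectory up to time $\sigma-1$. The color of the traversed edge is uniform in $\{0,\dots,k-1\}$, so the sheet at time $\sigma$ is uniform.

With probability $2^{-7}$, the next seven steps follow this pattern: the first step moves if the walk is at a line and stays put if it is at a point, and the other six steps all move. Condition on this pattern as well. The last six moves add $\sum_{i=1}^3c_i(1,\theta_i,\theta_i^2)$ to the current point, where the $c_i$ and $\theta_i$ are uniform, mutually independent, and independent of the past. This sum is uniform whenever the $\theta_i$ are distinct, which fails with probability at most $3/p$. The sheet changes during the seven steps with probability at most $7k/p$.

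Thus the conditional law at time $\sigma+7$ is within $3/p+7k/p\le1/4$ of the uniform distribution on pairs of a point and a sheet. So two walks with arbitrary starts can be coupled to have the same $\sigma$ and, given $\sigma$, to coalesce at time $\sigma+7$ with probability at least $2^{-8}$. Since $\Pr[\sigma\le4p/k]\ge1/2$, we get $\bar\Delta(\lceil4p/k\rceil+7)\le1-2^{-9}$. In particular $G$ is connected, and (2) gives $t_{\rm mix}=O(\tau)$. □

**THEOREM 10.** *Let $\eta=\max\{\epsilon,p^{-1/4}\}$. Every algorithm that generates an $\epsilon$-approximate sample from $\Pi^0$ on $G$ makes at least $\frac\tau6\ln\frac1{12\eta}$ queries in expectation.*

PROOF. Let $q$ be the expected number of queries and let $Q=\lfloor2q\rfloor$. The algorithm halts within $Q$ queries with probability at least $1/2$. We may assume $Q\le\tau\ln p$, since otherwise the claim holds.

Let $\mathbb T$ be the infinite rooted $p$-regular tree. Define a random map $\Phi:\mathbb T\to V$ as follows. The root is sent to $s$. The children of each vertex $y$ are sent, by an independent uniform bijection, to the neighbors of $\Phi(y)$ other than the image of the parent of $y$.

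Take a uniformly random ordering of the $n$ names. Run the algorithm on $\mathbb T$ for at most $Q$ queries, giving each newly revealed vertex the next name. This *tree run* is independent of $\Phi$. It reveals a set $R$ of at most $1+Qp\le n$ vertices, all of depth at most $Q$.

Now run the algorithm on $G$ with the same coins, again assigning the names as nodes are revealed. Follow the order of the tree run, through $\Phi$, as long as $\Phi$ is injective on the revealed vertices, and use a fixed order afterwards. Each node receives a uniform unused name, so the resulting naming is uniform and independent of the coins. If $\Phi$ is injective on $R$, the two runs agree through the first $Q$ queries.

We claim that $\Pr[\Phi(y)=\Phi(y')]\le(p-1)^{-3}$ for distinct $y,y'\in\mathbb T$. If their distance is less than $8$, the girth makes equality impossible. Otherwise one of them, say $y$, is at least four levels below their lowest common ancestor. Let $y^*$ be the ancestor three levels above $y$, and condition on $\Phi$ outside the proper descendants of $y^*$. This fixes $\Phi(y')$. The node $\Phi(y)$ is the end of one of $(p-1)^3$ equally likely non-backtracking paths of length three, and the girth makes these ends distinct. This proves the claim.

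Since $R$ is independent of $\Phi$, the map fails to be injective on $R$ with probability at most
$$\frac{(Qp)^2}{(p-1)^3}\le\frac{2\tau^2\ln^2p}{p}\le p^{-1/4},$$
for $\tau$ large enough. In particular, the tree run halts with an output with probability at least $1/2-p^{-1/4}\ge1/4$.

Given the tree run, $\Phi$ maps the path from the root to the output to a path without special edges with probability at least
$$\Big(1-\frac k{p-1}\Big)^Q\ge\Big(1-\frac2\tau\Big)^Q\ge e^{-3Q/\tau}.$$
Hence the output on $G$ lies in the sheet of $s$ with probability at least $\frac14e^{-3Q/\tau}-p^{-1/4}$. This sheet has uniform measure $1/k\le p^{-1/4}$, so the same probability is at most $p^{-1/4}+\epsilon$. It follows that $e^{-3Q/\tau}\le12\eta$. Since $q\ge Q/2$, the theorem follows. □

### 4.3 The worst-case query complexity

Together, the two constructions match Theorem 5.

**THEOREM 11.** *There is a constant $C$ such that the following holds for all integers $\tau\ge C$, $r\ge1$, and $n_0\ge\max\{\tau^{16},\tau r\}$, and for all $0\le\epsilon\le1/4$. Over the graphs with $n_0\le n\le Cn_0$, $t_{\rm mix}\le C\tau$, and $\rho\le Cr$, the optimal worst-case expected number of queries for an $\epsilon$-approximate sample from $\Pi^0$ is*
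$$\Theta\big(\tau\,(r+\log\min\{n_0,1/\epsilon\})\big).$$

PROOF. The upper bound follows from Theorem 5, where we use the exact sampler if $\epsilon<1/n_0$.

For the lower bound, Theorem 8(i) with $k=\lceil n_0/(2\tau r)\rceil$ gives $\tau r/128$ on a graph with $n_0\le n\le3n_0$. Next, choose a prime $p$ between $(n_0\tau)^{1/4}$ and $2(n_0\tau)^{1/4}$. Then $p\ge\tau^4$, and the graph of Section 4.2 has $n_0\le n\le32n_0$ and $\rho=1$. On this graph, Theorem 10 gives $\Omega(\tau\log\min\{n_0,1/\epsilon\})-O(\tau)$. Both graphs are in the class by Lemmas 7 and 9, and the larger of the two bounds has the stated order. □

## 5. OTHER EXTENSIONS

In this section we draw two further consequences of Theorem 4.

### 5.1 Powers of the degree

Let $S_\alpha=\sum_ud(u)^\alpha$, $C_\alpha=\max_ud(u)^{\alpha-1}$, and $\rho_\alpha=2mC_\alpha/S_\alpha$. For sampling from $\Pi^\alpha$, the bound of [6, Theorem 16] is $O(\rho_\alpha\,t_{\rm mix}(\epsilon))$.

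**THEOREM 12.** *Given constant-factor estimates of $S_\alpha/2m$ and $C_\alpha$, an $\epsilon$-approximate sample from $\Pi^\alpha$ can be generated with $O(t_{\rm mix}(\epsilon)+\rho_\alpha t_{\rm rel})$ expected queries, and an exact sample with $O(t_{\rm rel}(\rho_\alpha+\log n))$. Without the estimate of $S_\alpha/2m$, an $\epsilon$-approximate sample can be generated with $O(t_{\rm mix}(\rho_\alpha+\log(1/\epsilon)))$ expected queries.*

PROOF. We have $\pi(d^{\alpha-1})=S_\alpha/2m$ and $\max_v\Pi^\alpha(v)/\pi(v)=\rho_\alpha$. For the first two bounds, scale $w\propto d^{\alpha-1}$ so that $\pi(w)\in[\gamma,1]$, and apply Lemma 3(i) and Theorem 4. For the last bound, scale $w$ so that $\max_vw(v)\in[\gamma,1]$, and apply Theorem 6. □

### 5.2 Graphs with a small hitting parameter

Theorem 4 can use any known upper bound on $H(\Pi^0)$, and this parameter can be polynomially smaller than $\rho\,t_{\rm rel}$.

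**LEMMA 13.** *If $G$ is obtained from a connected regular graph by attaching one leaf to each node, then $H(\Pi^0)\le3t_{\rm rel}+4\rho$.*

PROOF. Here $\rho=d_{\rm avg}$ and $\mathcal E(g)=\frac1{4m}\sum_{\{u,v\}\in E}(g(u)-g(v))^2$. Each original node $v$ has $\pi(v)\ge1/n$, and its leaf $v'$ satisfies $g(v')^2\le2g(v)^2+2(g(v)-g(v'))^2$. Summing over $v$ gives
$$\Pi^0(g^2)\le3\pi(g^2)+4\rho\,\mathcal E(g).$$
Apply this to $g=h-\pi(h)$ in (7), and use (1) and (6). □

Given this bound, $\mathsf{br}$ makes only $O(t_{\rm mix}(\epsilon)+d_{\rm avg})$ expected queries on such graphs.

## 6. RELATED WORK

The closest works are those of Chierichetti et al. [6] and Chierichetti and Haddadan [7], which we discussed in Section 1. Ben-Eliezer et al. [2] studied the amortized cost of generating many nodes. They learn a core–periphery decomposition and reweight the peripheral components that they explore, and their bounds are in terms of parameters of that decomposition. Ben-Hamou et al. [3] gave bounds in terms of the relaxation time for a different task, estimating the size of a graph.

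Göbel et al. [8] showed how to turn a very accurate sampler into an exact one by rarely running an expensive correction. We use their method to draw the starting node in the exact part of Theorem 4. Combining it with rejection sampling instead gives $O(\rho\,t_{\rm rel}\log n)$ queries for an exactly uniform node, compared with our $O(t_{\rm rel}(\rho+\log n))$.

Our analysis borrows several ideas from probability. Markov chains indexed by trees were studied by Benjamini and Peres [5]. The count of leaves against branch points behind Lemma 2 is in the spirit of the mass-transport principle [4]. The problem of selecting a marked site of a stationary process without bias appears in the extra head schemes of Holroyd and Peres [9]. Capacitary inequalities like Lemma 3(ii) go back to Maz'ya [11]; see Schlichting and Slowik [12] for versions for Markov chains. We are not aware of an earlier use of these ideas for node sampling.

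## 7. CONCLUSIONS

We showed that the degree bias of a random walk can be removed exactly, at an expected cost of $O(\rho\,t_{\rm rel})$ queries and a constant number of stationary samples. This turns the known product bound for uniform node generation into a sum, and the sum is optimal in the worst case. We did not optimize the constants or evaluate the algorithms empirically. One question remains from our analysis: can the bound $O(t_{\rm mix}(\epsilon)+\rho\,t_{\rm rel})$ be attained with no estimate of the average degree? Theorem 6 dispenses with the estimate, but its bound has $t_{\rm mix}$ in place of $t_{\rm rel}$.
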